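# Aggregating Classifiers from Validation Losses and Unlabeled Data: Minimax Rates for General Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the aggregation of binary classifiers from $n$ unlabeled examples and one number per classifier: its average loss on $m$ validation examples. For large ensembles and high confidence $1-e^{-t}$, we find the minimax excess risk over the best classifier for every bounded loss with continuous, strictly monotone partial losses. Up to constants it equals
$$\omega(t/m)+\frac{t}{\sqrt{m(n+t)}},$$
where the modulus $\omega$ depends only on the loss. One pass over the unlabeled data attains it. Unlabeled data improve the rate exactly when the potential well of Balsubramani and Freund is strictly convex, and yield the fast rate $t/m$ exactly when it is strongly convex. For clipped log loss the rate stalls at $m^{-2/3}$ up to logarithms, even with unlimited unlabeled data, although the validation examples themselves would give $m^{-1}$.

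## 1 Introduction

Suppose we must combine an ensemble of classifiers that someone else has evaluated. We are told the average loss of each on a validation set, which we cannot see, and we may run them on unlabeled data of our own. Empirical risk minimization (ERM) picks the classifier with the lowest reported loss. Someone holding the validation set can often do much better, by hedging between classifiers whose ranking is uncertain. How much of that advantage can unlabeled data recover, and how many unlabeled examples does it take?

Balsubramani and Freund ([3, 4]) aggregate from exactly these two kinds of information. They take the loss bounds as given, and solve the resulting game for a very general class of losses. They leave statistical guarantees for different losses open, and warn that estimating the bounds may be troublesome for log loss ([4], App. B).

We ask what *any* method can achieve from this information. The answer turns out to be governed by the curvature of the potential well that their algorithm minimizes.

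### 1.1 Preliminaries

We identify an example with the vector $x=(x_1,\dots,x_p)\in[-1,1]^p$ of the ensemble's predictions on it. Examples and labels $y\in\{-1,1\}$ come from an unknown distribution $P$. Predicting $g\in[-1,1]$ on label $y$ costs $\ell_y(g)$.

A *rule* $f$ maps each example to a possibly randomized prediction. Its risk is $L(f)=\mathbb E\,\ell_y(f(x))$, and the risk of classifier $i$ is $L_i=\mathbb E\,\ell_y(x_i)$. The *regret* of $f$ is $L(f)-\min_iL_i$.

### 1.2 Loss Functions

**Assumption 1.** *The partial losses $\ell_\pm:[-1,1]\to\mathbb R$ are continuous, $\ell_+$ is strictly decreasing, and $\ell_-$ is strictly increasing.*

We need no convexity, symmetry or smoothness. Let $B=\max_y(\max\ell_y-\min\ell_y)$. For a label with mean $z$, write $\ell(z,g)=\frac{1+z}2\ell_+(g)+\frac{1-z}2\ell_-(g)$, and call any minimizer $g$ a *Bayes act* for $z$.

Following [4], let $\Gamma=\ell_--\ell_+$, and define the *potential well* on $I=[\Gamma(-1),\Gamma(1)]$ by $\Psi(\Gamma(g))=\ell_+(g)+\ell_-(g)$. Then
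$$\ell(z,g)=\tfrac12\big(\Psi(s)-zs\big),\qquad s=\Gamma(g).\tag{1}$$
All chord slopes of $\Psi$ lie in $(-1,1)$. When $\Psi$ is convex, randomization is unnecessary: replacing a random $g$ by $\Gamma^{-1}(\mathbb E\,\Gamma(g))$ increases neither partial loss.

### 1.3 Minimax Formulation

An *aggregator* receives two independent inputs:

- the average losses $\hat L=(\hat L_1,\dots,\hat L_p)$ on a common sample of $m$ i.i.d. labeled examples;
- $n$ i.i.d. unlabeled examples, where $n=\infty$ means that it receives the law of $x$.

It may output any rule. The *minimax regret* is
$$R(m,n,p,\delta)=\inf\{r:\ \text{some aggregator has }\Pr(\text{regret}>r)\le\delta\text{ for every }P\}.$$
This is nonincreasing in $n$. Throughout, $t=\ln(1/\delta)$. Our contributions are as follows.

1. We determine $R$ up to constants for every loss satisfying Assumption 1 and every $n$, when the ensemble is large and the confidence is high (Section 2.1).
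2. We give one algorithm that is optimal for all these losses (Section 2.2).
3. We compute the rate for standard losses. For clipped log loss and a family of bounded proper losses, validation losses with unlimited unlabeled data are polynomially worse than the validation set itself (Section 2.3).

## 2 Results for Binary Classification

The difficulty of a loss can be measured by comparing a calibrated predictor with a single challenger.

**Definition 1 (Probes and Modulus).** A **probe** is a joint law of $(z,g,y,h)$ in which $g$ is a Bayes act for $z$, $\mathbb E[y\mid z,g]=z$, and $h\in[-1,1]$ may depend on all of $(z,g,y)$. With $\Delta=\ell_y(h)-\ell_y(g)$, set
$$\mu=\mathbb E\Delta,\qquad v=\mathbb E\Delta^2,\qquad D=\mathbb E[\ell(z,h)-\ell(z,g)]\ge0 .$$
The **modulus** of the loss is
$$\omega(u)=\sup_{\text{probes}}\big[\sqrt{uv}-|\mu|-D\big].$$

Here $\mu$ is the challenger's excess risk. The quantity $D$ is the excess risk of an *imitator*, which has the same law as $h$ given $(z,g)$ but is conditionally independent of $y$. With $u=t/m$, the modulus measures how far validation noise can exceed both.

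Mixtures of probes are probes. In particular, we can *thin* a probe by keeping $h$ with probability $\theta$ and otherwise setting $h=g$. This multiplies $(\mu,v,D)$ by $\theta$. So $\omega$ is nondecreasing, and
$$0<\omega(u)\le B\sqrt u,\qquad \omega(\theta u)\ge\theta\,\omega(u)\qquad(u>0,\ 0<\theta\le1).\tag{2}$$
For positivity, take $z=0$ and any $h^\circ\ne g$. Moving to $h^\circ$ helps on one label and hurts on the other, so label-dependent probabilities of moving can give $\mu=0<v$. Then thin.

**Lemma 2.** *As $u\to0$:*

*(A) If $\Psi$ is not strictly convex on $I$, then $\omega(u)\asymp\sqrt u$. Otherwise $\omega(u)=o(\sqrt u)$.*

*(B) $\omega(u)\asymp u$ if and only if $\Psi$ is strongly convex on $I$.*

### 2.1 Solution of the Game

**Theorem 3.** *Every loss satisfying Assumption 1 has a constant $C$ such that, whenever $Cm^2\le p\le1/\delta$ and $t\le m$,*
$$R(m,n,p,\delta)\ \asymp\ \omega\!\left(\frac tm\right)+\frac{t}{\sqrt{m(n+t)}}\qquad\text{for all }0\le n\le\infty .$$
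*The implied constants depend only on the loss.*

The first term is a floor that no amount of unlabeled data removes. The second is the price of scarce unlabeled data, and has the same form for every loss.

The theorem combines three results, each with a wider range of validity.

**Theorem 4.** *For all $m,n,p,\delta$, with $\tau=\ln(2p/\delta)$,*
$$R(m,n,p,\delta)\le40\,\omega(\tau/m)+\frac{2B\tau}m+\frac{11B\tau}{\sqrt{m(n+\tau)}} .$$

**Theorem 5.** *There are universal constants $c,C>0$ such that, if $\min(p,1/\delta)\ge Cm^2$ and $\omega(t/m)\ge CBt/m$, then $R(m,\infty,p,\delta)\ge c\,\omega(t/m)$.*

**Theorem 6.** *There are $c,C>0$, depending only on the loss, such that if $C\le t\le m$ and $p\ge m^2$, then for all $n$,*
$$R(m,n,p,\delta)\ge c\left(\frac tm+\frac t{\sqrt{m(n+t)}}\right).$$

Theorem 6 applies at a fixed confidence level as well.

### 2.2 Ensemble Aggregation Algorithm

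Scale the loss so that $B=1$. If $n<\tau$, use ERM. Otherwise set
$$u=\frac\tau m,\qquad \epsilon=\omega(u),\qquad\lambda=\min\left(\frac u{64\epsilon},\sqrt{\frac nm}\right),\qquad\eta=\frac1{\epsilon+6\lambda}.$$
Let $\nu$ be the constant supplied by Lemma 10 below. None of these parameters depends on the data.

Given a distribution $\pi$ over the ensemble, an example $x$, and a randomized prediction $g$, define the *charge* of classifier $k$ by
$$A_k(g)=\max_{y}\Big[\ell_y(g)-\sum_i\pi_i\ell_y(x_i)+\lambda\sum_i\pi_i\big(\ell_y(x_i)-\ell_y(x_k)\big)^2+\nu\big(\ell_y(g)-\ell_y(x_k)\big)\Big].\tag{3}$$
The maximum over $y$ makes it computable without a label. Let $g_\pi(x)$ be a measurably chosen minimizer of $\sum_k\pi_k\max(2A_k,A_k/2)$, and write $F_k(\pi,x)=A_k(g_\pi(x))$. This is a convex problem in the two variables $\ell_\pm(g)$.

**Learning:** *Start with weights $w^0_k=1$. On the $j$th unlabeled example $x^j$, set*
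$$\pi^j_k\propto w^{j-1}_ke^{-\eta\hat L_k},\qquad w^j_k=\frac{w^{j-1}_ke^{-\eta\hat L_k}}{1-\eta F_k(\pi^j,x^j)} .$$
A classifier gains weight by having a low validation loss or a high charge. The squared term in (3) gives a high charge to classifiers whose comparison with the current weighting is noisy.

**Prediction:** *On a new example $x$, play the uniform mixture of $g_{\pi^1}(x),\dots,g_{\pi^n}(x)$.*

### 2.3 Examples of Different Losses

The last column below is the $n$ at which the two terms of Theorem 3 balance, ignoring logarithms and factors of $t$.

| Loss | $\omega(u)$ | Useful unlabeled examples |
|---|---|---|
| 0-1, cost-weighted, hinge, sigmoid; any non-convex well | $u^{1/2}$ | none |
| Log, clipped to $[1/m,1-1/m]$ | $(u\ln m)^{2/3}$ | $m^{1/3}$ |
| Beta family, $0<\alpha\le1$ | $u^{(2+\alpha)/3}$ | $m^{(1+2\alpha)/3}$ |
| Square, Hellinger; exponential and logistic on $[-1,1]$ | $u$ | $m$ |

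The first and last rows follow from Lemma 2 and the wells listed in [4]. For the middle rows, write predictions as probabilities $q$. The Beta family ([6]) consists of the bounded proper losses with
$$\ell_+'(q)=-(1-q)w(q),\qquad\ell_-'(q)=q\,w(q),\qquad w(q)=(q(1-q))^{\alpha-1}.$$

**Proposition 7.** *For the Beta family, $\omega(u)\asymp u^{(2+\alpha)/3}$ for $u\le1$. For clipped log loss, $\omega(u)\asymp(u\ln m)^{2/3}$ with universal constants, for large $m$ and $1/m\le u\le1/\ln m$.*

Clipped log loss varies with $m$, but the constants in Theorems 4 and 5 are universal. Substituting $B\le\ln m$ into them gives the following.

**Corollary 8.** *For clipped log loss, large $m$, $p=1/\delta=m^3$, and every $n\ge m^{1/3}\ln^{4/3}m$ including $n=\infty$,*
$$R(m,n,p,\delta)\asymp\left(\frac{\ln^2m}m\right)^{2/3}.$$

Compare this with a learner that holds the validation examples. For a $1$-exp-concave loss, it can achieve regret $O((\ln p+(1+B)t)/m)$ with probability $1-\delta$ ([10], Thm. 1 and Prop. 1). In the setting of Corollary 8, that is $O(\ln^2m/m)$.

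The Beta losses with $\alpha<1$ show a similar gap, because they are $1$-exp-concave when predictions are parametrized by $e^{-\ell_+}$. Indeed, the curve $(e^{-\ell_+},e^{-\ell_-})$ has slope $-\frac q{1-q}e^{-\Gamma(q)}$, which decreases since $\Gamma'=w\le1/(q(1-q))$.

### 2.4 Related Work and Technical Discussion

The information model and the potential well come from [3, 4]. An and Dasgupta ([1]) analyze the convergence of that method under log loss, with bounds involving the norm of the optimal weights. Blending from published scores and unlabeled predictions was used in the Netflix Prize ([16]). Göpfert et al. ([9]) study when unlabeled data improve minimax rates if the labeled sample is visible.

With a visible labeled sample, our problem is model selection aggregation. For bounded, Lipschitz, strongly convex losses, $Q$-aggregation attains $O(\ln(p/\delta)/m)$ ([14]). For square loss, its criterion involves only empirical losses and distances between predictors ([8]). So the square-loss upper bound with plentiful unlabeled data is essentially contained in that work. To our knowledge, the dependence on $n$, the characterization for all losses, and the floor at $n=\infty$ are new.

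Exponential weights use only validation losses. Høgsgaard, Rebeschini and Wegel ([11]) recently proved them optimal *in expectation* for the same class of strongly convex losses. They and their progressive variants are suboptimal in probability ([2, 8, 13]). Those lower bounds concern particular algorithms. Ours cover every rule that can be built from the given information, including rules that are not averages of the ensemble.

Several of our tools have precedents. The weight update is a second-order update in the style of [7], converted to a high-probability guarantee in the spirit of [10, 17]. Choosing each step by a small convex program and analyzing its dual resembles [12]. Lemma 12 is the orthogonality argument familiar from statistical query lower bounds ([5]).

The bounds match because probes arise on both sides. In the upper bound, the dual variables of the program defining $g_\pi(x)$ form a probe. In the lower bound, a probe becomes an ensemble in which one good classifier hides among its imitators. Unlabeled data cannot expose it, since it differs from them only in its relation to the label.

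## 3 Extensions

### 3.1 Inexact Reports

The proof of Theorem 4 relates $\hat L$ to the risks only through inequality (5) below. If every reported loss is altered by at most $\xi$, independently of the unlabeled sample, the bound grows by at most $3\xi$.

### 3.2 Unbounded Losses

The clipping in Corollary 8 cannot be dropped, which confirms the warning in [4].

**Observation 9.** *For unclipped log loss, $R(m,\infty,2,\delta)\ge0.2$ for all $m\ge2$ and $\delta<0.04$.*

*Proof.* With probability $1-0.2/m$, the two classifiers predict probabilities $3/4$ and $1/4$, and the label is a fixed unknown sign. For each $i\in\{1,2\}$, with probability $0.1/m$, the label is $+1$, classifier $i$ loses $(m-1)\ln3$, and the other loses $0$.

With probability at least $0.08$, the validation set has exactly one rare example, and it penalizes the better classifier. Both total losses are then $(m-1)\ln4$, whichever the sign. Any rule has risk at least $0.9\ln2$ under one of the signs, while the better classifier has risk at most $\ln\frac43+0.1\ln3$. The difference exceeds $0.2$, so one sign causes failure with probability at least $0.04$. ∎

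### 3.3 Other Regimes

We have not determined the dependence on $n$ for small ensembles. We also do not know whether the floor $\omega(t/m)$ persists at constant confidence, since Theorem 5 needs $\delta$ to be polynomially small in $m$.

## A Proofs and Supporting Results

Both $R$ and $\omega$ scale linearly with the loss, so we take $B=1$ in this appendix.

### A.1 Proof of Theorem 3

Here $t\le\tau\le3t$. By (2), $\omega(\tau/m)\le3\omega(t/m)$ and $t/m\le\omega(t/m)/\omega(1)$, so Theorem 4 gives the upper bound.

Theorem 6 gives the second term of the lower bound. The first term comes from Theorem 5 when its hypothesis on $\omega$ holds, and otherwise from the term $t/m$ in Theorem 6. ∎

### A.2 Proof of Theorem 4

We use the notation of Section 2.2 and two lemmas, proved after the theorem.

**Lemma 10.** *There is a $\nu$ with $|\nu|\le\min(1/8,2\lambda)$ such that every probe satisfies $2\lambda v-\nu\mu\le(D+\epsilon)/8$.*

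**Lemma 11.** *For every $\pi$ and $x$, we have $\eta F_k\le1/2$ for all $k$, and*
$$\sum_k\frac{\pi_k}{1-\eta F_k}\le1+\frac{\eta\epsilon}2 .\tag{4}$$

*Proof of Theorem 4.* Let $*$ index a best classifier, and let $v_i=\mathbb E(\ell_y(x_i)-\ell_y(x_*))^2$. By Bernstein's inequality, with probability at least $1-\delta/2$, all $i$ satisfy
$$L_i-L_*\le\hat L_i-\hat L_*+\sqrt{2uv_i}+u.\tag{5}$$
So ERM has regret at most $\sqrt{2u}+u$, which proves the theorem for $n<\tau$. The case $n=\infty$ follows from finite $n$ by sampling. Assume $\tau\le n<\infty$.

Let $\bar F^j=\mathbb E_xF_*(\pi^j,x)$. Substituting the true label for the maximum in (3) gives
$$\bar F^j\ge L(g_{\pi^j})-\sum_i\pi^j_i(L_i-\lambda v_i)+\nu\big(L(g_{\pi^j})-L_*\big).$$
Using (5) and $\sqrt{2uv_i}\le\lambda v_i+u/(2\lambda)$, we obtain
$$(1+\nu)\big(L(g_{\pi^j})-L_*\big)\le\bar F^j+\pi^j\!\cdot\!\hat L-\hat L_*+\frac u{2\lambda}+u.\tag{6}$$

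Let $W^j=\sum_kw^j_k$. By Jensen's inequality,
$$\frac{\sum_kw_k^{j-1}e^{-\eta\hat L_k}}{W^{j-1}}=\Big(\sum_k\pi^j_ke^{\eta\hat L_k}\Big)^{-1}\le e^{-\eta\,\pi^j\cdot\hat L}.$$
Together with (4), this yields
$$\ln w_*^n\le\ln W^n\le\ln p+\frac{n\eta\epsilon}2-\eta\sum_j\pi^j\!\cdot\!\hat L .$$

Given $\hat L$, the products $\prod_j(1-\eta F_*(\pi^j,x^j))e^{\eta\bar F^j}$ form a nonnegative supermartingale, because $(1-a)e^a\le1$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\eta\sum_j\bar F^j\le\ln\frac2\delta-\sum_j\ln\big(1-\eta F_*(\pi^j,x^j)\big)=\ln\frac2\delta+\ln w^n_*+n\eta\hat L_* .$$

Averaging (6) over $j$ and applying the last two displays,
$$(1+\nu)\cdot\text{regret}\ \le\ \frac\epsilon2+(\epsilon+6\lambda)\frac\tau n+\frac u{2\lambda}+u\ \le\ 33.5\,\epsilon+\frac{6.5\,\tau}{\sqrt{mn}}+u .$$
Finally, use $1+\nu\ge7/8$ and $n\ge(n+\tau)/2$. ∎

*Proof of Lemma 10.* Given a probe, put $A=|\mu|+D$ and thin by $\theta=\epsilon/(A+\epsilon)$. The definition of $\omega$ gives $\sqrt{u\theta v}\le\epsilon+\theta A\le2\epsilon$. Hence $uv\le4\epsilon(A+\epsilon)$, and so $2\lambda v\le(A+\epsilon)/8$. That is,
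$$\sup_{\text{probes}}\ \min_{|\nu|\le1/8}\big[2\lambda v-\nu\mu-D/8\big]\le\epsilon/8 .$$
The triples $(\mu,v,D)$ form a convex set, so by the minimax theorem ([15]) one $\nu$ serves for all probes.

If $\nu>2\lambda$, then $2\lambda$ also serves. To see this, split a probe into two, one keeping $h$ only when $\Delta>0$ and the other only when $\Delta<0$. Their triples sum to the original one. The first has $v\le\mu$, so $2\lambda v-2\lambda\mu\le0$. The second has $\mu\le0$, so $2\lambda v-2\lambda\mu\le2\lambda v-\nu\mu\le(D+\epsilon)/8$. The case $\nu<-2\lambda$ is symmetric. ∎

*Proof of Lemma 11.* Let $\phi(r)=\max(2r,r/2)$, and let $A_{k,y}(g)$ be the bracket in (3). Then
$$\sum_k\pi_k\phi(A_k(g))=\max_\beta\sum_{k,y}\pi_k\beta_{k,y}A_{k,y}(g),$$
where $\beta\ge0$ and $\beta_{k,+}+\beta_{k,-}\in[\frac12,2]$ for each $k$. The sum on the right is affine in the pair $\ell_\pm(g)$, which ranges over a compact convex set. To show that $\sum_k\pi_k\phi(F_k)\le\epsilon/2$, it therefore suffices, by the minimax theorem, to answer each fixed $\beta$.

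Let $M=\sum_{k,y}\pi_k\beta_{k,y}\in[\frac12,2]$. Draw $(k,y)$ with probability $\pi_k\beta_{k,y}/M$, and independently draw $i\sim\pi$. Answer with a Bayes act $g$ for $z=\mathbb Ey$.

The choices $h=x_k$ and $h=x_i$ define two probes, numbered 1 and 2. Independence gives $\mu_2=D_2$. Each $k$ has probability at most $4\pi_k$, so $D_1\le4D_2$. By Lemma 10,
$$\begin{aligned}\mathbb EA_{k,y}(g)&=-D_2+\lambda\,\mathbb E(\Delta_2-\Delta_1)^2-\nu\mu_1\\&\le-D_2+(2\lambda v_1-\nu\mu_1)+(2\lambda v_2-\nu\mu_2)+\nu D_2\\&\le-D_2+\frac{4D_2+\epsilon}8+\frac{D_2+\epsilon}8+\frac{D_2}8\ \le\ \frac\epsilon4 .\end{aligned}$$
Multiplying by $M$ proves $\sum_k\pi_k\phi(F_k)\le\epsilon/2$.

Since $\phi(r)\ge r$, some $F_k$ is at most $\epsilon/2$. By (3), any two charges differ by at most $\lambda+|\nu|\le3\lambda$. So all are at most $\epsilon/2+3\lambda=1/(2\eta)$.

If some $F_k<-1/\eta$, then all charges are negative and (4) is immediate. Otherwise (4) follows from $1/(1-\eta r)\le1+\eta\phi(r)$, which holds for $-1\le\eta r\le\frac12$. ∎

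### A.3 Proof of Theorem 5

Two further lemmas are proved in Section A.5. The first limits how many hidden classifiers one rule can exploit.

**Lemma 12.** *Under $P_0$, let $h_1,\dots,h_N$ be conditionally i.i.d. given a random variable $T$. Let $P_k$ differ only in the conditional law of $h_k$, with likelihood ratio $\rho_k=\rho(T,h_k)$ and $\mathbb E_0(\rho_k-1)^2\le\chi$. If $|W|\le1$ and $\mathbb E_0W\ge0$, then $\mathbb E_kW\le-\epsilon$ for at most $\chi/\epsilon^2$ indices $k$.*

**Lemma 13.** *Let $S$ be a sum of $r$ independent variables, each confined to an interval of length $1$, with $\operatorname{Var}S=V\ge256$. If $|s-\mathbb ES|\le a\le V/16$, then*
$$\Pr(s-1\le S\le s)\ge\frac{e^{-512(1+a^2/V)}}{16(r+1)} .$$

Let $u=t/m$. Below, $K\ge1$ denotes universal constants. We choose a small $\gamma$ after $K$, and a large $C$ after $\gamma$. Note that $Cu\le\omega(u)\le\sqrt u$ forces $m\ge C^2$.

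**Preparing a probe.** Take a probe with $\sqrt{\gamma uv}-|\mu|-D\ge\omega(\gamma u)/2$. Its imitator is a probe with triple $(D,\tilde v,D)$ for some $\tilde v$. Mix the two equally, which leaves the imitator unchanged, and put
$$v_0=\frac{v+\tilde v}2,\qquad\epsilon=\sqrt{2\gamma uv_0}.$$
The mixture has $|\mu|,D\le\epsilon$ and second moment $v_0$. Also
$$\epsilon\ge\frac{\gamma\,\omega(u)}2\ge\frac{\gamma Cu}2,\qquad\frac\epsilon{v_0}=\frac{2\gamma u}\epsilon\le\frac4C .$$
So $m\epsilon$ and $mv_0$ are as large as we wish.

Now keep $h$ with probability $\frac12(1-9\epsilon\Delta/v_0)\in[\frac14,\frac34]$, and otherwise set $h=g$. The resulting probe has three properties:

- its $\Delta$ has mean in $[-5\epsilon,-4\epsilon]$ and second moment in $[v_0/4,v_0]$;
- its imitator's $\Delta$ has mean in $[0,\epsilon]$ and second moment at most $2v_0$;
- $\operatorname{Var}(\Delta\mid z,g,y)\ge\frac14\mathbb E[\Delta^2\mid z,g,y]$.

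The last holds by Cauchy–Schwarz, since $\Delta=0$ with conditional probability at least $\frac14$.

**The distributions.** Let $N=p-1$ and $x=(g,h_1,\dots,h_N)$. Let $y_0$ be a label whose partial loss has range $1$. The distribution $P_k$ has two types of example.

- With probability $1-1/m$ the example is *regular*. Then $(z,g,y,h_k)$ follows the probe, and the other $h_i$ are conditionally independent imitators.
- With probability $1/m$ it is *noise*. Then $z=g=y=y_0$, and the $h_i$ are independent, with $\ell_y(h_i)-\ell_y(g)$ uniform on $[0,1]$.

Under $P_0$, every $h_i$ is an imitator on regular examples. The law of $x$ is the same under $P_0,\dots,P_N$.

Let $T=(\text{type},z,g,y)$. We have $\rho_k\le1/\Pr(y\mid z)$, so $\mathbb E_0\rho_k^2=\mathbb E_k\rho_k\le2$, and Lemma 12 applies with $\chi=1$.

For any rule $f$, take $W=\ell_y(f(x))-\ell_y(g)$. Then $\mathbb E_0W\ge0$, because $\mathbb E_0[y\mid z,x]=z$ and $g$ is a Bayes act. Under $P_k$, the risk of $h_k$ is below that of $g$ by at least $4\epsilon(1-\frac1m)-\frac1{2m}\ge2\epsilon$. Therefore
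$$\text{every rule has regret}>\epsilon\text{ under }P_k\text{ for all but at most }\epsilon^{-2}\le N/16\text{ indices }k.\tag{7}$$

**Hiding the index.** Give the aggregator the values $\mathbf T=(T_1,\dots,T_m)$ on the validation set. Give it also the totals $S_i$ of $\ell_y(h_i)-\ell_y(g)$ over that set. Together these determine $\hat L$. The $S_i$ are independent given $\mathbf T$, and passing from $P_0$ to $P_k$ changes only the conditional law of $S_k$.

With probability at least $1/e$ there is exactly one noise example; condition on this. Let $M(\mathbf T)$ and $V(\mathbf T)$ be the conditional mean and variance, under $P_k$, of the regular examples' contribution to $S_k$.

The variable $V$ is a sum of independent terms in $[0,1]$, with mean at least $(m-1)v_0/16$. Under $P_0$, the difference $S_k-M$ has mean in $[0,7m\epsilon]$ and standard deviation at most $3\sqrt{mv_0}$. By Chebyshev's inequality, each of
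$$V\ge\frac{mv_0}{40},\qquad|S_k-M|\le a:=7m\epsilon+10\sqrt{mv_0}$$
has conditional $P_0$-probability at least $0.9$. Let $G_k$ be the event that there is exactly one noise example and both inequalities hold. Then $P_0(G_k)\ge1/4$.

On $G_k$, for $C$ large, we have $V\ge256$, $a\le V/16$, and $a^2/V\le K(1+\gamma t)$. The noise example adds an independent uniform variable to $S_k$. So the conditional density of $S_k$ at $s$ is the probability that the regular contribution lies in $[s-1,s]$. Under $P_0$ this density is at most $1$. Under $P_k$, by Lemma 13 and after enlarging $K$, it is at least
$$\zeta=e^{-K(1+\gamma t)}/m\qquad\text{on }G_k .$$

Let $E_k$ be the event that the output rule has regret greater than $\epsilon$ under $P_k$. By (7),
$$\frac1N\sum_kP_k(E_k)\ge\frac\zeta N\sum_kP_0(E_k\cap G_k)\ge\zeta\left(\frac14-\frac1{16}\right)\ge\frac\zeta8 .$$
Take $\gamma=1/(2K)$. Then $\zeta/8=e^{-K}\sqrt\delta/(8m)$, which exceeds $\delta$ because $\delta\le1/(Cm^2)$. Hence $R\ge\epsilon\ge\gamma\,\omega(u)/2$. ∎

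### A.4 Proof of Theorem 6

**The term $t/m$.** With probability $t/(4m)$, let $x=(1,-1,\dots,-1)$ and let the label be a fixed unknown sign. Otherwise let the label and all predictions be $+1$.

With probability at least $e^{-t/2}>2\delta$, the validation set misses the rare example, and the input is then independent of the sign. By Assumption 1, every prediction on the rare example has excess loss at least a positive constant under one of the signs. So $R\gtrsim t/m$ for all $n$. This proves the theorem when $n+t>m$.

**The distributions.** Assume $n+t\le m$. Now $K$ denotes constants depending on the loss; again we choose $\gamma$ small and then $C$ large. Put
$$d=\frac{\gamma t}{n+t},\qquad\epsilon=\frac{\gamma^2t}{\sqrt{m(n+t)}} .$$
Then $d\le\gamma$, $\epsilon\le\gamma d$, $nd\le\gamma t$, $m\epsilon\ge\gamma^2t$, and $m\epsilon^2/d=\gamma^3t$.

On a *regular* example, the label is a fair coin and a baseline classifier predicts a fixed Bayes act $g$ for $z=0$. Each of the other $N=p-1$ classifiers, independently given the label, predicts $g$ or *moves* to a fixed $h^\circ\ne g$.

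The numbers $e_y=\ell_y(h^\circ)-\ell_y(g)$ have opposite signs. Fix $a_\pm\in(0,1)$ with $a_+e_++a_-e_-=0$. We use two kinds of classifier.

- An *ordinary* one moves with probability $\epsilon$, whatever the label. Its excess risk over $g$ is some $s_0\in[0,\epsilon]$.
- One of *type $s$*, for $|s|\le4\epsilon$, moves with probability $da_-$ if $y=-1$ and $da_++2s/e_+$ if $y=+1$. Its excess risk is $s$. For small $\gamma$, both probabilities lie in $[d/K,d]$.

Draw $U$ uniformly from $[0,1]^N$, once. With probability $\epsilon$, an example is the *noise point*: its label is $y_0$, the baseline predicts $y_0$, and classifier $i$ has excess loss $U_i$. All other examples are regular.

Under $P_0$, all $N$ classifiers are ordinary. Under $P_k$ and $P_k'$, classifier $k$ instead has type $-4\epsilon$ and type $s_0$, respectively. Under $P_k$, it beats the baseline by at least $4\epsilon(1-\epsilon)-\epsilon\ge2\epsilon$.

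No rule beats the baseline on the noise point. On regular examples, apply Lemma 12 as before, with $T=y$ and $\chi=2d^2/\epsilon$. Each rule then has a set of at most
$$2d^2/\epsilon^3\le2\big(m/(\gamma^3t)\big)^{3/2}\le N/8$$
exceptional indices, not depending on $U$, outside which its regret under $P_k$ exceeds $\epsilon$. Let $E_k$ be the event that $k$ is not exceptional for the output rule.

**Hiding the index.** Let $Q_k$ be the law of the aggregator's input under $P_k$, averaged over $U$. Define $Q_0$ and $Q_k'$ likewise from $P_0$ and $P'_k$, except that in both the unlabeled examples are regular examples from $P_0$. Some $k$ has $Q_0(E_k)\ge7/8$; fix it.

Couple $Q_0$ and $Q_k'$ so that they share everything except classifier $k$. Let $J\sim\mathrm{Bin}(m,\epsilon)$ count the noise points in the validation set. Classifier $k$ has total excess loss $S+JU_k$ or $S'+JU_k$. Here $S-S'$ is a sum of $m$ independent centered terms, each with second moment at most $2d$. Since $U_k$ appears nowhere else in the input,
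$$\mathrm{TV}(Q_0,Q'_k)\le\Pr\Big(J<\frac{m\epsilon}2\Big)+\frac{2\,\mathbb E|S-S'|}{m\epsilon}\le\frac4{\gamma^2t}+\sqrt{\frac8{\gamma^3t}}\le\frac18 .$$
So $Q'_k(E_k)\ge3/4$.

To bound $\mathrm{KL}(Q_k'\|Q_k)$, reveal $U$ and the entire validation set. Recall that $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$. Each validation example contributes at most $K\epsilon^2/d$. Each unlabeled example contributes at most $Kd-\ln(1-\epsilon)$. After enlarging $K$, the total is at most $K\gamma t$. By data processing,
$$Q'_k(E_k)\ln\frac1{Q_k(E_k)}\le K\gamma t+\ln2 .$$
For small $\gamma$ and large $t$, this gives $Q_k(E_k)>e^{-t}$. Some value of $U$ therefore makes the regret exceed $\epsilon$ with probability greater than $\delta$. ∎

### A.5 Other Proofs

*Proof of Lemma 12.* Given $T$, the functions $\rho_k-1$ are independent and centered. So they are orthogonal in $L^2(P_0)$, and Bessel's inequality gives
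$$\sum_k(\mathbb E_kW-\mathbb E_0W)^2=\sum_k\big(\mathbb E_0[W(\rho_k-1)]\big)^2\le\chi .$$
Each index with $\mathbb E_kW\le-\epsilon$ contributes at least $\epsilon^2$. ∎

*Proof of Lemma 13.* Center the summands. Let $a'=\max(a,\sqrt V)$ and $\theta=8a'/V\le\frac12$, so that $\theta^2V\ge64$. For $|x|\le1$ we have $1+x+x^2/3\le e^x\le1+x+x^2$. Hence $\mathbb Ee^{\theta S}\ge e^{\theta^2V/4}$ and $\mathbb Ee^{2\theta S}\le e^{4\theta^2V}$.

By the Paley–Zygmund inequality, $e^{\theta S}\ge\frac12\mathbb Ee^{\theta S}$ with probability at least
$$\tfrac14e^{-4\theta^2V}\ge b:=\tfrac14e^{-256(1+a^2/V)} .$$
On that event $S\ge\theta V/8=a'$. The same argument applies to $-S$. So $\Pr(S\le s)$ and $\Pr(S\ge s)$ are both at least $b$.

Replace the summands one at a time by independent copies. This gives $r+1$ sums, each distributed as $S$, with consecutive sums at most $1$ apart. The first and last are independent. So with probability at least $b^2$, the first is at most $s$ and the last is at least $s$. In that case one of the sums lies in $[s-1,s]$, and a union bound finishes the proof. ∎

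## B The Modulus for Various Losses

### B.1 Proof of Lemma 2

If $\Psi$ is not strictly convex, some line supports it from below at two points. Its slope $z$ lies in $(-1,1)$, and by (1), $z$ has two Bayes acts $g\ne h$. These form a probe with $\mu=D=0<v$. So $\omega(u)\asymp\sqrt u$.

Let $G(s,s')=\Psi(s)+\Psi(s')-2\Psi(\frac{s+s'}2)$. A Bayes act is at least as good as the prediction whose $\Gamma$-value is the midpoint. So (1) gives, in any probe,
$$\ell(z,h)-\ell(z,g)\ge\tfrac12G(\Gamma(g),\Gamma(h)),\qquad|\Delta|\le|\Gamma(g)-\Gamma(h)| .$$
If $\Psi$ is strictly convex, then for each $r>0$, compactness gives $G\ge\kappa_r>0$ whenever $|s-s'|\ge r$. Hence $v\le r^2+2B^2D/\kappa_r$, and $\omega(u)\le r\sqrt u+O_r(u)$. This proves (A).

If $\Psi$ is strongly convex, then $G\ge\kappa(s-s')^2$ for some $\kappa>0$. So $D\ge\kappa v/2$ and $\omega(u)\le u/(2\kappa)$. The matching lower bound follows from (2).

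Conversely, suppose $\omega(u)\le Ku$ for small $u$. By (2) this holds for all $u$, so every probe has $v\le4K(|\mu|+D)$. By (A), $\Psi$ is convex.

Take $s\pm a\in I$ with $a>0$, a subgradient $z$ of $\Psi$ at $s$, and $g=\Gamma^{-1}(s)$. Let $y'$ be a label with $y'z\le0$, and let $q>0$ be its probability. On that label let $h=\Gamma^{-1}(s\pm a)$ with a fair random sign, and on the other let $h=g$.

Then $\mu=D=q\,G(s-a,s+a)/4$. The move to $s-y'a$ has $\Delta\ge a/2$, so $v\ge qa^2/8$. Therefore $G(s-a,s+a)\ge a^2/(16K)$, which is strong convexity. ∎

### B.2 Proof of Proposition 7

**Beta family.** The Bayes act is $g=q=\frac{1+z}2$. Let $J$ be the interval between $q$ and $h$. Then
$$d:=\ell(z,h)-\ell(z,g)=\int_J|r-q|\,w(r)\,dr .$$
Also $|\Delta|=\int_J(1-r)w(r)\,dr$ if $y=+1$, and $|\Delta|=\int_Jr\,w(r)\,dr$ if $y=-1$. Fix $\theta\le\frac14$ and split $J$ into three parts.

- On $J\cap[\theta,1-\theta]$ we have $w\le w(\theta)$. So the $w$-mass $M_1$ of this part satisfies $M_1^2\le2w(\theta)d\lesssim\theta^{\alpha-1}d$.
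- The remaining points at distance at least $\theta$ from $q$ have mass $M_2\le\min(O(\theta^\alpha),d/\theta)$. So $M_2^2\lesssim\theta^{\alpha-1}d$.
- The rest is empty unless $q$ is within $2\theta$ of an endpoint, say $q<2\theta$. It then lies in $[0,\theta]$. It contributes $O(\theta^\alpha)$ to $|\Delta|$ if $y=+1$, which has probability $q$ given $z$, and $O(\theta^{\alpha+1})$ otherwise.

Thus $v\lesssim\theta^{\alpha-1}D+\theta^{2\alpha+1}$, and $\omega(u)\lesssim u\theta^{\alpha-1}+\sqrt{u\theta^{2\alpha+1}}$. Taking $\theta=u^{1/3}/4$ gives the upper bound.

For the lower bound, fix $g=q\le\frac14$. On $y=-1$ let $h=g$. On $y=+1$ randomize $h$ between $q/2$ and $2q$ so that $\mu=0$. Then $v\asymp q^{2\alpha+1}$ and $D\asymp q^{\alpha+2}$. Take $q=cu^{1/3}$ with $c$ small.

**Clipped log loss.** Let $b=\ln m$. Write $g_y,h_y$ for the probabilities assigned to label $y$, so that $\Delta=\ln(g_y/h_y)$.

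The Bayes act is $\frac{1+z}2$ clipped to the allowed range. Hence $\Pr(y\mid z)\le2g_y$, and $\mathbb E[1/g_y]\le4$. Moreover, for either $y$,
$$\ell(z,h)-\ell(z,g)\ge\mathrm{KL}(g\|h)\ge(\sqrt{g_y}-\sqrt{h_y})^2 .$$
The first inequality is an equality when no clipping occurs. Otherwise it holds because $g$ lies between $\frac{1+z}2$ and $h$.

The negative part of $\Delta$ satisfies $[\Delta]_-\le2|\sqrt{h_y}-\sqrt{g_y}|/\sqrt{g_y}$. By Cauchy–Schwarz, $\mathbb E[\Delta]_-\le4\sqrt D$. With $A=|\mu|+D$,
$$v\le b\,\mathbb E|\Delta|\le b\,(A+8\sqrt A).$$
Maximizing $\sqrt{uv}-A$ over $A$ gives $\omega(u)\lesssim bu+(bu)^{2/3}\lesssim(bu)^{2/3}$.

For the lower bound, fix $g=\frac{1+z}2=q\in[m^{-1/2},\frac14]$. On $y=-1$ let $h=g$. On $y=+1$ let $h=1/m$ with probability $\theta$ and $h=2q$ otherwise, where $\theta\ln(qm)=(1-\theta)\ln2$. Then $\mu=0$, $\theta\asymp1/b$, and $v\gtrsim qb$. Also
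$$D\le q\big[\theta q\ln(qm)+2q\big]\le3q^2 .$$
Take $q=c(bu)^{1/3}$ with $c$ small, which is admissible for large $m$. This gives $\omega(u)\gtrsim(bu)^{2/3}$. ∎
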